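# Asymptotically optimal acceleration for equality-constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear-programming algorithms can be accelerated by solving the optimality (KKT) system directly. We determine how fast such an accelerator can be for problems with $n$ variables and $m$ equality constraints. The setting is local convergence to a regular minimizer, in exact arithmetic, for functions of a fixed finite class $C^r$, $r\ge 3$, with no sparsity assumed. The logarithm of the best R-order per evaluation is $(1+o(1))\ln\nu/\nu$ as an effective dimension $\nu$ tends to infinity. If an evaluation returns the KKT residual, then $\nu=n$. If the multiplier may be chosen after the constraint values have been seen, as in an Augmented Lagrangian gradient, then $\nu=n-\lfloor m/2\rfloor$. An explicit deterministic algorithm attains these rates, and the matching bound holds for randomized methods too. For $n$ nonlinear equations, one function value followed by one adjoint product per iteration gives asymptotically twice the efficiency of the secant order.

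**Key-words:** Optimality systems, order of convergence, adjoint products, lower bounds.

## 1 Introduction

Ferreira-Mendonça, Lopes and Martínez [8] accelerate an Augmented Lagrangian algorithm by treating the KKT conditions as a symmetric system of $N=n+m$ equations. They combine periodic finite-difference Newton steps with symmetric rank-one corrections and prove superlinear convergence. The design follows Shamanskii [13], whose aim was a high order of convergence per unit of work. It is natural to ask how far any accelerator can go.

A method of order $t$ per evaluation reaches accuracy $\delta$ in about $\ln\ln(1/\delta)/\ln t$ evaluations, so $\ln t$ is called its *efficiency*. For $N$ general equations, Shamanskii's method with differences and the best period has efficiency $(1+o(1))\ln N/N$ [2, 13]. The sequential secant method, with steps in general position, has order $\tau_N$, the positive root of $t^N(t-1)=1$ [12]. Its efficiency is asymptotically the same.

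A KKT residual contains an adjoint product, that is, a product with the transposed Jacobian of the constraints. Quasi-Newton methods that exploit such products were proposed in [10]. For $n$ equations, Griewank, Schlenkrich and Walther [9] proved the order $\tau_n$ for an adjoint-based update, and described it as the best rate to be expected on general problems. Bounds in terms of function and full Jacobian evaluations are given in [6].

Our starting point is a small difference between the two phases of the algorithm of [8]. The accelerator fixes a point $z$ and a multiplier $\lambda$ together. The Augmented Lagrangian phase first computes the constraint values $h(z)$, and then the gradient of the Lagrangian at a multiplier that depends on $h(z)$. In reverse-mode differentiation the two operations have essentially the same cost.

We prove that they do not have the same power. For $C^r$ problems with a regular minimizer, the optimal efficiency is asymptotically that of the secant method in dimension $n$ in the first case, and in dimension $n-\lfloor m/2\rfloor$ in the second. When $m/n\to1$, these efficiencies are asymptotically two and four times $\ln\tau_{n+m}$. Reaching dimension $n$ is elementary, since $n$ differences in $z$ approximate the whole KKT matrix. The contributions are the algorithm for dimension $n-\lfloor m/2\rfloor$ and the proof that neither value can be improved asymptotically.

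Several ingredients have precedents. Brown [4] and Brent [2] save component evaluations by choosing coordinates that make the Jacobian triangular. Direct and adjoint products are combined in [7] to recover sparse Jacobians. Neglecting off-diagonal blocks at the price of a two-step rate is familiar from reduced Hessian methods [11]. Our lower bound combines successive perturbations near the root, in the spirit of [3], with the conditioning of Gaussian matrices on adaptive queries, as in [1].

Section 2 defines the model and states the main theorem. The algorithm is described and analyzed in Section 3. The bound for arbitrary methods is proved in Section 4. Section 5 treats nonlinear equations, and Section 6 contains final remarks.

**Notation**

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\operatorname{vol}(M)=\det(M^TM)^{1/2}$.
- Matrix blocks with no rows or no columns are omitted.

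## 2 Evaluations and orders of convergence

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, with $0\le m\le n$, and let $J_h$ be the Jacobian of $h$. We consider the problem

$$\text{Minimize } f(z)\ \text{ subject to } h(z)=0. \tag{1}$$

For $x=(z,\lambda)$ define

$$g(z,\lambda)=\nabla f(z)+J_h(z)^T\lambda,\qquad F(x)=\begin{pmatrix}g(z,\lambda)\\ h(z)\end{pmatrix}.$$

The Jacobian of $F$ is

$$J_F(x)=\begin{pmatrix}W&A^T\\A&0\end{pmatrix},\qquad A=J_h(z),\quad W=\nabla^2f(z)+\sum_{i=1}^m\lambda_i\nabla^2h_i(z). \tag{2}$$

A zero $x_*=(z_*,\lambda_*)$ of $F$ is a *regular minimizer* if, at $x_*$, the matrix $A$ has rank $m$ and $W$ is positive definite on $\ker A$. In that case $J_F(x_*)$ is nonsingular.

Fix an integer $q\ge1$. In one *evaluation*, a method names a point $z$ and up to $q$ multipliers. It receives $f(z)$, $h(z)$ and the vector $g(z,\lambda)$ for each multiplier. We distinguish two kinds of evaluation.

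- *Simultaneous:* the multipliers are named together with $z$. We then put $p=q$.
- *Staggered:* the multipliers are named after $f(z)$ and $h(z)$ have been received. We then put $p=q+1$.

Define

$$d=n-m,\qquad \mu=\lceil m/p\rceil,\qquad \nu=d+\mu. \tag{3}$$

For $q=1$, this gives $\nu=n$ for simultaneous evaluations and $\nu=n-\lfloor m/2\rfloor$ for staggered ones.

A *method* is a measurable rule that selects each evaluation from the starting point, the previous answers and, possibly, a random seed. Its memory and arithmetic are unrestricted. Let $z_k$ be the point of its $k$-th evaluation.

The method has *order* $t>1$ on $C^r$ if every regular minimizer of every $C^r$ problem (1) has a neighborhood with the following property. From each starting point in that neighborhood, with probability one,

$$z_k\to z_*\qquad\text{and}\qquad \liminf_{k\to\infty}\big|\ln\|z_k-z_*\|\big|^{1/k}\ge t.$$

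Let $\rho$ be the supremum of the attainable orders, for given $n,m,q,r$ and a given kind of evaluation.

**Theorem 2.1.** *Let $r\ge3$ be an integer and assume that $\nu\ge2$. For both kinds of evaluation,*

$$\max_{\ell=2,3,\dots}\ \ell^{1/(\nu+2\ell-1)}\ \le\ \rho\ \le\ \big(3(r+3)\nu\big)^{1/(\nu-1)}. \tag{4}$$

*Consequently, for fixed $r$ and $\nu\to\infty$, uniformly in $n$, $m$ and $q$,*

$$\ln\rho=\frac{\ln\nu}{\nu}\left(1+O\Big(\frac{\ln\ln\nu}{\ln\nu}\Big)\right). \tag{5}$$

The two inequalities in (4) are proved in Sections 3 and 4. Formula (5) follows by taking $\ell=\lceil\nu/\ln\nu\rceil$.

## 3 A periodically restarted block method

A staggered evaluation can measure a product $Au$ and then a product $A^Tv$. The vector $v$ may be taken orthogonal to all measured products $Au$, including the newest one. Each later $u$ may be taken orthogonal to all measured products $A^Tv$. These choices create a zero block in $A$, which makes $J_F$ block triangular. The diagonal blocks then suffice for fast convergence.

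Fix an integer $\ell\ge2$. Given $x=(z,\lambda)$, one cycle with staggered evaluations is as follows.

**Algorithm 3.1.**

**Step 1.** *Evaluate $F(x)$ and set $\varepsilon=\|F(x)\|$. If $\varepsilon=0$, remain at $x$. Otherwise, let $V$ and $B$ be matrices with no columns.*

**Step 2.** *(Probing) For $j=1,\dots,\nu$, do the following.*

**Step 2.1.** *Choose a unit vector $u_j\in\mathbb R^n$ orthogonal to $u_1,\dots,u_{j-1}$ and to the columns of $B$.*

**Step 2.2.** *Begin an evaluation at $z+\varepsilon^2u_j$ and compute*
$$a_j=\big[h(z+\varepsilon^2u_j)-h(z)\big]/\varepsilon^2.$$

**Step 2.3.** *Let $s$ be the number of columns of $V$. If $s<m-\mu$, choose $\min\{q,\,m-\mu-s\}$ orthonormal vectors $v\in\mathbb R^m$ orthogonal to $a_1,\dots,a_j$ and to the columns of $V$. Otherwise, choose the single vector $v=0$.*

**Step 2.4.** *Finish the evaluation by computing, for each chosen $v$,*
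$$b=\big[g(z+\varepsilon^2u_j,\lambda+\varepsilon v)-g(z,\lambda)\big]/\varepsilon.$$
*If $v\neq0$, append $v$ to $V$ and $b$ to $B$. Let $(v_j,b_j)$ be one of the pairs $(v,b)$ of this step.*

**Step 3.** *Let $U=[u_1\cdots u_\nu]$. Complete $U$ and $V$ to orthogonal matrices $[U\ Y]$ and $[V\ X]$. Define*
$$S=B^TY,\qquad T=X^T[a_1\cdots a_\nu],\qquad H_{ij}=\frac{u_i^Tb_j-v_j^Ta_i}{\varepsilon},\qquad C=\begin{pmatrix}H&T^T\\T&0\end{pmatrix}.$$

**Step 4.** *(Refinement) Repeat the following $2\ell-1$ times. With $g$ and $h$ evaluated at the current point, solve*
$$Sy_1=V^Th,\qquad C\begin{pmatrix}y_2\\y_3\end{pmatrix}=\begin{pmatrix}U^Tg\\X^Th\end{pmatrix},\qquad S^Ty_4=Y^Tg,$$
*and set $z\leftarrow z-Yy_1-Uy_2$ and $\lambda\leftarrow\lambda-Xy_3-Vy_4$.*

For simultaneous evaluations, Step 2 is replaced by a simpler procedure. First, $\mu=\lceil m/q\rceil$ evaluations at $z$, with $\lambda$ increased by $\varepsilon$ in each coordinate in turn, give $A$ exactly. We take $V=I$ and $B=A^T$, and let $U=[u_1\cdots u_d]$ be an orthonormal basis of $\ker A$. Then $d$ evaluations at $(z+\varepsilon^2u_j,\lambda)$ give the vectors $b_j$ of Step 2.4, with $v_j=0$. In Step 3 the matrices $X$ and $T$ are empty, and $C=H$ has order $d$.

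The first refinement reuses the residual of Step 1. So, in both versions, a cycle costs $\nu+2\ell-1$ evaluations.

### 3.1 Convergence results

We first check that the choices of Step 2 are possible. For $m\ge1$, the definition $\mu=\lceil m/(q+1)\rceil$ gives $m-\mu\le q\mu$. Hence $V$ reaches its final number $m-\mu$ of columns at some $j\le\mu$. For $j\le\mu$, the space available in Step 2.3 has dimension at least $m-j-s\ge m-\mu-s$. In Step 2.1 there are at most $(\nu-1)+(m-\mu)=n-1$ orthogonality conditions. Finally, $Y$ has $n-\nu=m-\mu$ columns, so $S$ is square.

**Theorem 3.1.** *Assume that $F(x_*)=0$, that $J_F(x_*)$ is nonsingular, and that $f$ and $h$ have Lipschitz-continuous second derivatives near $z_*$. If $x$ is close enough to $x_*$, either version of Algorithm 3.1 is well defined. All its evaluation points are within $O(\|x-x_*\|)$ of $x_*$, and its output $x^+$ satisfies*

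$$\|x^+-x_*\|=O(\|x-x_*\|^\ell).$$

*Proof.* Near $x_*$, the numbers $\varepsilon$ and $\|x-x_*\|$ are comparable. Let $A$ and $W$ be the matrices (2) at $x$. By Taylor's formula, the vectors computed with $u_j$ satisfy

$$a_j=Au_j+O(\varepsilon^2),\qquad b=A^Tv+\varepsilon Wu_j+O(\varepsilon^2).$$

The term $v_j^TAu_i$ cancels in the numerator of $H_{ij}$. Therefore,

$$S=V^TAY+O(\varepsilon),\qquad T=X^TAU+O(\varepsilon),\qquad H=U^TWU+O(\varepsilon). \tag{6}$$

Consider a column $v$ of $V$ and a column $u_j$ of $U$. If $v$ was chosen at step $j$ or later, then $v^Ta_j=0$. If it was chosen earlier, then $u_j$ is orthogonal to the corresponding vector $b$. Thus,

$$V^TAU=O(\varepsilon). \tag{7}$$

In the simultaneous version, (7) holds because $AU=0$.

Arrange the unknowns in the three groups $Y^Tz$, $(U^Tz,X^T\lambda)$ and $V^T\lambda$. Arrange the equations in the groups $V^Th$, $(U^Tg,X^Th)$ and $Y^Tg$. Both changes of coordinates are orthogonal. By (2), (6) and (7), the Jacobian of $F$ at any point within $O(\varepsilon)$ of $x$ takes the form

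$$\begin{pmatrix}S+O(\varepsilon)&O(\varepsilon)&0\\ O(1)&C+O(\varepsilon)&O(\varepsilon)\\ O(1)&O(1)&S^T+O(\varepsilon)\end{pmatrix}. \tag{8}$$

The corner block is exactly zero because $h$ does not depend on $\lambda$.

The matrix (8) has a bounded inverse. It differs by $O(\varepsilon)$ from a block lower-triangular matrix with diagonal blocks $S,C,S^T$. Hence $S^{-1}$ and $C^{-1}$ exist and are bounded for small $\varepsilon$.

Let $e_1,e_2,e_3$ be the norms of the three groups of the error before a refinement, and suppose that they are $O(\varepsilon)$. The residual equals the mean of $J_F$ over the segment to $x_*$, applied to the error. This mean also has the form (8). So the refinement gives

$$e_1^+=O(\varepsilon e_1+\varepsilon e_2),\qquad e_2^+=O(e_1+\varepsilon e_2+\varepsilon e_3),\qquad e_3^+=O(e_1+e_2+\varepsilon e_3). \tag{9}$$

Write $(\alpha_1,\alpha_2,\alpha_3)$ for the bounds $e_i=O(\varepsilon^{\alpha_i})$. By (9), the first refinement takes $(1,1,1)$ to $(2,1,1)$. Each further pair of refinements acts as

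$$(i+1,i,i)\ \to\ (i+1,i+1,i)\ \to\ (i+2,i+1,i+1).$$

All errors remain $O(\varepsilon)$, and after $2\ell-1$ refinements we reach $(\ell+1,\ell,\ell)$. □

Now repeat the cycle from a point close to $x_*$. By Theorem 3.1, the evaluation points of the $i$-th cycle have errors $O(\exp(-c\,\ell^i))$ for some $c>0$. A cycle costs $\nu+2\ell-1$ evaluations, so the first inequality in (4) follows.

## 4 A bound for every method

We construct a random problem on a sequence of nested balls. Almost surely, any method spends at least $\nu-1$ evaluations in each sufficiently small ball before it finds the next one. In this section, the positive constants $c$ and those implicit in $O(\cdot)$ depend only on $n,m,q,r$.

### 4.1 A random problem

Write $z=(z',z'')\in\mathbb R^m\times\mathbb R^d$ and set

$$f_0(z)=\tfrac12\|z''\|^2,\qquad h_0(z)=z'.$$

This problem has the regular minimizer $\bar x_0=(\bar z_0,\bar\lambda_0)=0$. Fix a smooth function $\chi$ with compact support in the open unit ball, equal to $1$ on the ball of radius $1/2$. For a sufficiently small $\varepsilon_0>0$, define

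$$\kappa=3(r+3)\nu,\qquad \varepsilon_{i+1}=\varepsilon_i^{\kappa},\qquad \eta_i=\varepsilon_i^{r+2}.$$

Let $G_i$ be a standard Gaussian element of the space of $m\times(n+1)$ matrices. Let $Q_i$ be a standard Gaussian element of the space of symmetric matrices of order $n+1$. Both spaces carry the Frobenius inner product, and all these matrices are independent. We call $(G_i,Q_i)$ *level $i$*.

Let $\Omega_i$ be the event that $\|G_j\|_F\le1/\varepsilon_j$ and $\|Q_j\|_F\le1/\varepsilon_j$ for all $j\le i$. The event $\Omega=\bigcap_i\Omega_i$ has positive probability.

On $\Omega_i$, with $\hat z=(z-\bar z_i,1)\in\mathbb R^{n+1}$, define

$$f_{i+1}(z)=f_i(z)+\frac{\eta_i}{2}\,\chi\Big(\frac{z-\bar z_i}{\varepsilon_i}\Big)\hat z^TQ_i\hat z,\qquad h_{i+1}(z)=h_i(z)+\eta_i\,\chi\Big(\frac{z-\bar z_i}{\varepsilon_i}\Big)G_i\hat z. \tag{10}$$

The added terms have $C^r$ norm $O(\eta_i\varepsilon_i^{-r-1})=O(\varepsilon_i)$. They are supported in the open ball $\mathcal B_i$ with center $\bar z_i$ and radius $\varepsilon_i$.

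Suppose inductively that $f_i$ is quadratic and $h_i$ is affine on $\mathcal B_i$. Then, on the concentric ball of radius $\varepsilon_i/2$, the pair $(f_{i+1},h_{i+1})$ is a quadratic program. Its constraint matrix is $[I\ 0]+O(\varepsilon_0)$ and its reduced Hessian is $I+O(\varepsilon_0)$. Let $\bar x_{i+1}=(\bar z_{i+1},\bar\lambda_{i+1})$ be its solution. Since $\|\bar x_{i+1}-\bar x_i\|=O(\eta_i/\varepsilon_i)$, the ball $\mathcal B_{i+1}$ lies in that concentric ball, and the induction continues.

On $\Omega$, the sums defined by (10) converge in $C^r$ to a problem $(f,h)$. The points $\bar x_i$ converge to a regular minimizer $x_*$ of this problem, and

$$\|z_*-\bar z_i\|\le\varepsilon_i/2\quad\text{for all } i. \tag{11}$$

### 4.2 The cost of one level

We use two standard facts.

**(F1)** Suppose that a standard Gaussian vector is observed through its projections on increasing subspaces, each chosen from the previous observations. Conditionally on the observations, its component orthogonal to the current subspace is standard Gaussian. This follows by induction from the independence of orthogonal components.

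**(F2)** Let $P\ne0$ be a polynomial of degree at most $K$, and let $\xi$ be standard Gaussian. The Carbery–Wright inequality [5] states that, for $\alpha>0$, the probability of $|P(\xi)|\le\alpha\,(\mathbb E P(\xi)^2)^{1/2}$ is at most an absolute constant times $K\alpha^{1/K}$. In fixed degree and dimension all norms on polynomials are equivalent. So, except with probability $O(\varepsilon^{2/K})$,

$$|P(\xi)|\ge\varepsilon^2\max_{\|y\|\le2}|P(y)|.$$

**Lemma 4.1.** *Fix levels $0,\dots,i-1$ satisfying their norm bounds, a starting point and a deterministic method. Run the method on $(f_{i+1},h_{i+1})$. Consider the event that $\Omega_i$ holds and that one of the first $\nu-1$ evaluation points in $\mathcal B_i$ belongs to $\mathcal B_{i+1}$. Its probability is $O(\varepsilon_i^{1/n})$. This remains true if $\nabla f(z)$ and $J_h(z)^T\lambda$ are returned separately.*

*Proof.* We drop the index $i$ from $\varepsilon,\eta,G,Q$ and put $\theta=\varepsilon\eta$. Then $\varepsilon_{i+1}=\theta^{3\nu}$.

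Answers outside $\mathcal B_i$ do not depend on $(G,Q)$, so we number only the evaluations inside $\mathcal B_i$. If there are too few, we add arbitrary ones. By (10), the answers at $z$ are determined by $G\hat z$, $Q\hat z$ and the vectors $\lambda^TG$.

We give the method more information than this. After $j$ evaluations it knows $Gu$ and $Qu$ for all $u$ in a subspace $\mathcal U_j\subset\mathbb R^{n+1}$, and $v^TG$ for all $v$ in a subspace $\mathcal V_j\subset\mathbb R^m$. Both subspaces are initially zero. The space $\mathcal U_j$ has dimension $j$ and contains $\mathcal U_{j-1}$ and $\hat z_j$. It is fixed as soon as $z_j$ is named. Let $u_j$ be a unit vector of $\mathcal U_j$ orthogonal to $\mathcal U_{j-1}$.

Let $\hat A$ be the matrix for which $h_{i+1}(z)=\hat A\hat z$ near $\bar z_i$. It is the sum of $\eta G$ and a fixed matrix.

*The first $\mu$ evaluations.* Before answering the $j$-th evaluation, $j\le\mu$, we choose a unit vector $w_j\perp\mathcal V_{j-1}$. We let $\mathcal V_j$ be spanned by $\mathcal V_{j-1}$, $w_j$ and the multipliers of this evaluation.

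In the staggered case $w_j$ is arbitrary, and the dimension grows by at most $q+1=p$. In the simultaneous case the multipliers are already known. If one of them lies outside $\mathcal V_{j-1}$, we take $w_j$ along its component orthogonal to $\mathcal V_{j-1}$; otherwise $w_j$ is arbitrary. Then the dimension grows by at most $q=p$. In both cases $\dim\mathcal V_{j-1}\le p(\mu-1)<m$, so $w_j$ exists.

Define $\Delta_0=1$ and

$$\Delta_j=\det\big[w_a^T\hat Au_b\big]_{a,b=1}^{j}.$$

Before the $j$-th answer, every entry of this matrix is known except the last diagonal one. By (F1), $w_j^TGu_j$ is conditionally standard normal. Thus $\Delta_j$ is a known number plus $\eta\Delta_{j-1}$ times a standard normal variable. It follows that $|\Delta_j|\ge\theta|\Delta_{j-1}|$ except with probability at most $\varepsilon$. So, except with probability $O(\varepsilon)$,

$$|\Delta_\mu|\ge\theta^\mu. \tag{12}$$

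We now disclose all of $G$. We may assume that (12) holds and that $\|G\|_F\le1/\varepsilon$, which gives $\|\hat A\|\le2$.

*Consequences of (12).* Let $U=[u_1\cdots u_\mu]$, and let $Z$ be any matrix with orthonormal columns in $\ker\hat A$. Since $\hat AU=\hat A(I-ZZ^T)U$, we have

$$\operatorname{vol}\big((I-UU^T)Z\big)=\operatorname{vol}\big([U\ Z]\big)=\operatorname{vol}\big((I-ZZ^T)U\big)\ge2^{-\mu}|\Delta_\mu|\ge c\,\theta^\mu. \tag{13}$$

For a symmetric matrix $M$, consider the quadratic program near $\bar z_i$ obtained by putting $M$ in place of $Q$ in (10). Let $\zeta(M)\in\mathbb R^{n+1}$ be its solution, written in the coordinates $\hat z$. This vector belongs to $\ker\hat A$ and has norm at least $1$. Applying (13) to its direction gives

$$\operatorname{dist}(\zeta(M),\mathcal U_\mu)\ge c\,\theta^\mu. \tag{14}$$

The vector $\zeta(Q)$ represents $\bar z_{i+1}$. Hence

$$\|z_a-\bar z_{i+1}\|\ge\operatorname{dist}(\zeta(Q),\mathcal U_j)\quad\text{for } a\le j. \tag{15}$$

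If $d=0$, then $\mu=\nu$ and $c\,\theta^\nu>\theta^{3\nu}$, so (14) and (15) prove the lemma.

Assume from now on that $d\ge1$. Let $Z$ be an orthonormal basis of the $d$-dimensional space of vectors in $\ker\hat A$ with last coordinate zero. Let $1\ge\gamma_1\ge\dots\ge\gamma_d$ be the singular values of $(I-UU^T)Z$. By (13),

$$\gamma_1\gamma_2\cdots\gamma_d\ge c\,\theta^\mu. \tag{16}$$

*The next $d-1$ evaluations.* Let $R(M)$ be the reduced Hessian in the basis $Z$. It is affine in $M$, and its eigenvalues lie in $[1/2,2]$ whenever $\|M\|_F\le2+1/\varepsilon$. By Cramer's rule,

$$P_j(M)=\det R(M)^2\,\operatorname{dist}(\zeta(M),\mathcal U_j)^2$$

is a polynomial in $M$ of degree at most $2d$.

Let $M_j$ be the orthogonal projection of $Q$ on the span of the matrices $uy^T+yu^T$, with $u\in\mathcal U_j$ and $y\in\mathbb R^{n+1}$. This is the part of $Q$ known after $j$ evaluations. If $\|M_j\|_F>1/\varepsilon$, then $\Omega_i$ fails, so we may stop the argument in that case. Put

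$$D_j=\operatorname{dist}(\zeta(M_j),\mathcal U_j).$$

By (14), $D_\mu\ge c\,\theta^\mu$.

Let $\mu<j\le\nu-1$, and write $\gamma=\gamma_{j-\mu+1}$ and $\zeta=\zeta(M_{j-1})$. By (F1), the increment $M_j-M_{j-1}$ is conditionally standard Gaussian in the space

$$\mathcal S_j=\{u_jy^T+yu_j^T:\ y\perp\mathcal U_{j-1}\}.$$

We claim that some $E\in\mathcal S_j$ with $\|E\|_F\le2$ satisfies

$$\operatorname{dist}\big(\zeta(M_{j-1}+E),\mathcal U_j\big)\ge\eta\gamma^2D_{j-1}/16. \tag{17}$$

Suppose that $E=0$ does not. The space $\mathcal U_j^\perp$ has codimension $j-\mu$ in $\mathcal U_\mu^\perp$. By the min-max principle, it contains a unit vector $y$ with $\|Z^Ty\|\ge\gamma$. Put $\alpha=u_j^T\zeta$ and $\beta=y^T\zeta$. We have $D_{j-1}^2=\alpha^2+\operatorname{dist}(\zeta,\mathcal U_j)^2$ and $|\beta|\le\operatorname{dist}(\zeta,\mathcal U_j)$. Since (17) fails for $E=0$, it follows that

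$$|\alpha|\ge D_{j-1}/2,\qquad |\beta|\le\eta\gamma^2D_{j-1}/16.$$

Take $E=u_jy^T+yu_j^T$, and let $L=ZR(M_{j-1}+E)^{-1}Z^T$. The new solution is exactly

$$\zeta'=\zeta-\eta L(\alpha y+\beta u_j).$$

Since $y^TLy\ge\gamma^2/2$ and $\|L\|\le2$, we obtain

$$|y^T\zeta'|\ge\eta|\alpha|\gamma^2/2-2|\beta|\ge\eta\gamma^2D_{j-1}/8.$$

As $y\perp\mathcal U_j$, this proves (17).

Apply (F2) to the polynomial $E\mapsto P_j(M_{j-1}+E)$ on $\mathcal S_j$. The determinants involved are bounded above and below by positive constants. So, unless $\Omega_i$ fails, and except with probability $O(\varepsilon^{1/d})$,

$$D_j\ge c\,\theta\,\gamma_{j-\mu+1}^2D_{j-1}. \tag{18}$$

*Conclusion.* Apply (F2) once more, to $P_{\nu-1}$ as a polynomial in the unobserved part $Q-M_{\nu-1}$, and compare with its value at zero. With the same exceptions, $\operatorname{dist}(\zeta(Q),\mathcal U_{\nu-1})\ge c\,\varepsilon D_{\nu-1}$. By (14), (16) and (18),

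$$\operatorname{dist}(\zeta(Q),\mathcal U_{\nu-1})\ \ge\ c\,\varepsilon\,\theta^{d-1}(\gamma_2\cdots\gamma_d)^2\theta^\mu\ \ge\ c\,\theta^{3\mu+d}\ >\ \theta^{3\nu}.$$

The last inequality holds for small $\varepsilon_0$, because $3\mu+d=3\nu-2d$. The lemma now follows from (15). □

### 4.3 The bound on the order

**Theorem 4.1.** *Let $r\ge3$ and $\nu\ge2$, and apply any method to the random problem $(f,h)$. Almost surely on $\Omega$, the run from each of the starting points $\bar x_0,\bar x_1,\dots$ satisfies*

$$\limsup_{k\to\infty}\ \big(\max\{1,-\ln\|z_k-z_*\|\}\big)^{1/k}\le\kappa^{1/(\nu-1)}. \tag{19}$$

*This remains true if $\nabla f(z)$ and $J_h(z)^T\lambda$ are returned separately.*

*Proof.* Fix the seed and the index $i_0$ of the starting point. This point depends only on the levels below $i_0$. So Lemma 4.1 applies, conditionally on the earlier levels, to every $i\ge i_0$. Its probabilities are summable. By the Borel–Cantelli lemma, almost surely only finitely many of its events occur.

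Let $k_i\le\infty$ be the index of the first evaluation in $\mathcal B_i$. The runs on $(f,h)$ and on $(f_{i+1},h_{i+1})$ coincide up to and including the choice of the first point in $\mathcal B_{i+1}$. Therefore, on $\Omega$,

$$k_{i+1}\ge k_i+\nu-1\quad\text{for all large } i.$$

Consequently, for each $k$ there is an index $i\le k/(\nu-1)+i_1$ with $k<k_i$, where $i_1$ does not depend on $k$. By (11),

$$\|z_k-z_*\|\ge\varepsilon_i/2=\varepsilon_0^{\kappa^i}/2.$$

This gives (19). There are countably many starting points, and Fubini's theorem accounts for the seed. □

In particular, for every method there is a fixed $C^r$ problem on which (19) holds with probability one from a sequence of starting points converging to $x_*$. This proves the second inequality in (4) and completes the proof of Theorem 2.1.

## 5 Nonlinear equations with adjoint products

When $m=n$, the constraints alone determine $z_*$. This allows a comparison with the order $\tau_n$ of [9], for which $\ln\tau_n=(1+o(1))\ln n/n$.

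**Theorem 5.1.** *Consider systems $h(z)=0$ of $n$ equations in $n$ unknowns whose Jacobian is Lipschitz-continuous and nonsingular at the solution. Suppose that each iteration obtains one value $h(z)$ and one product $J_h(z)^Tv$. As $n\to\infty$, the optimal local efficiency per iteration is*

- $(2+o(1))\ln n/n$, *if $v$ may depend on $h(z)$;*
- $(1+o(1))\ln n/n$, *if $v$ must be chosen together with $z$.*

*Proof.* The upper bounds follow from Theorem 4.1 with $m=n$, $q=1$ and $r=3$. The second value is attained by Shamanskii's method with differences [2, 13].

For the first value, run Step 2 of Algorithm 3.1 with $\nu=\mu=\lceil n/2\rceil$, $\varepsilon=\|h(z)\|$ and $b=J_h(z+\varepsilon^2u_j)^Tv$. Lipschitz continuity of $J_h$ gives (7) and the estimates for $S$ and $T$ in (6). The matrix $T$ is now square. In the unknowns $(Y^Tz,U^Tz)$ and equations $(V^Th,X^Th)$, the Jacobian is within $O(\varepsilon)$ of a block lower-triangular matrix with diagonal blocks $S$ and $T$. So both blocks have bounded inverses.

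Use the refinement

$$z\leftarrow z-YS^{-1}V^Th(z)-UT^{-1}X^Th(z).$$

Its errors satisfy the first two relations of (9), with $e_3=0$. Hence a cycle of $\lceil n/2\rceil+2\ell-1$ iterations has order at least $\ell$. It remains to take $\ell=\lceil n/\ln n\rceil$. □

## 6 Final remarks

The moment at which the multiplier is chosen changes the leading constant of the optimal efficiency. By (3) and (5), choosing it after the constraint values are known is asymptotically worth one additional gradient of the Lagrangian in every evaluation.

The gain appears at the dimensions tested in [8]. For $n=500$, $m=498$ and $q=1$, the staggered algorithm with $\ell=35$ has order at least $35^{1/320}>1.011$ per evaluation. In comparison, $\tau_{998}\approx1.0053$ and $\tau_{500}\approx1.0094$.

These results count evaluations in exact arithmetic. They ignore the cost of linear algebra and do not cover the savings available from sparsity. The increments $\varepsilon^2$ would need safeguards in floating-point arithmetic, and we have not tested an implementation.

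Two questions remain open. For fixed $r$, the bounds (4) place $\rho^\nu$ between constant multiples of $\nu/\ln\nu$ and $\nu$, and we do not know its exact growth. Our upper bound on the order also grows with $r$, so infinitely differentiable and analytic problems need a different construction.
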